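# Sharp thresholds for $l^1$ recovery of sparse Legendre expansions from semi-random Fourier samples

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Fourier and Legendre bases are asymptotically incoherent, but only at the rate $n^{-1/3}$. We ask what this slow rate costs when one reconstructs by $l^1$-minimization over all degrees. Suppose the signal is the single Legendre polynomial of degree $n$, the sampled band is a fixed factor wider than $n$, and the fully sampled block is a fixed factor narrower. Then semi-random sampling has an all-or-nothing transition at an explicit constant times $n^{1/6}$ random samples. This follows from a deterministic recovery criterion for very sparse signals. For all $k$-sparse expansions of degree below $M$, where $k\le M^{1/3-\epsilon}$, the optimal number of independent samples from a nonincreasing density has order $k^{3/2}M^{1/6}$, with no logarithmic factor. If the frequencies are instead drawn in nearby pairs, the same reconstruction needs only $\mathcal O(k^2\log^3M)$ samples.**

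***Index Terms*—Compressed sensing, asymptotic incoherence, semi-random sampling, Legendre polynomials, phase transition**

## I. Introduction

Compressed sensing (CS) recovers sparse signals from few measurements by $l^1$-minimization. When the measurements are dictated by a device, as Fourier samples are in imaging, its guarantees are usually expressed through the largest entries of a change-of-basis matrix. These guarantees are sufficient conditions. They do not tell us whether the large entries obstruct recovery or only its analysis. This paper settles that question for Fourier samples and Legendre polynomials, in a range of sparsities.

### A. Asymptotic incoherence and semi-random sampling

Working in the infinite-dimensional framework of [2], Adcock, Hansen, Herrholz and Teschke [3] proposed *semi-random sampling*: take all the low frequencies, together with a uniformly random subset of the higher ones. One motivation was a question of Gröchenig [12] on subsampling with polynomial bases. They showed that the Fourier coefficients of the normalized Legendre polynomial of degree $n$ are $\mathcal O(n^{-1/3})$, whereas wavelets achieve $\mathcal O(n^{-1/2})$. The exponent $1/3$ cannot be improved [13].

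The sampling condition announced in [3] is quadratic in this coherence. The same is true of the later multilevel and variable density theories [4], [15]. For $k$-sparse expansions of degree below $M$, these conditions call for at least order $kM^{1/3}$ samples.

### B. The question

The factor $M^{1/3}$ is present even when $k=1$. This suggests a simple question:

*How many random Fourier samples does this method need to recover one Legendre polynomial?*

The coherence bounds suggest $n^{1/3}$. On the other hand, the large entries carry a vanishing share of the energy of each column, so one might expect $\log n$. The answer turns out to be $n^{1/6}$.

**Remark 1** Two lines of work are closest to ours. Lecué and Mendelson [17] constructed matrices with independent heavy-tailed entries for which $l^1$-minimization needs polynomially many rows to recover a 1-sparse vector. Their idea, that spiky columns can explain the data cheaply, underlies our lower bounds. Here the spikes belong to a classical deterministic matrix, and we compute their exact effect.

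Second, the sufficient conditions of [7], [1] involve the largest entry of a row multiplied by its $l^1$ norm on the support. If the density is tailored to a known support, the exponent $1/6$ is latent in that product. We are not aware of an earlier threshold or matching lower bound for $l^1$-minimization with this pair of bases.

**Remark 2** Several neighbouring problems behave differently. With point samples, $k$ times a power of $\log M$ samples suffice for sparse Legendre expansions [19]. Without sparsity, $\mathcal O(M\log M)$ random Fourier samples suffice for least squares in degree $M$ [10]. Turning points, which produce the large entries here, also cause a polynomial factor in the upper bounds of [8] for spherical harmonics.

### C. Key results and outline

The setting is described in §II. In §III we show that, for very sparse signals and low sampling rates, recovery is decided by a deterministic convex problem in which the coherence appears to the first power (Theorem 5). This gives a sharp threshold for every signal of subpolynomial sparsity and comparable degrees, under a bandwidth condition (Corollary 6).

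In §IV we evaluate the threshold for one polynomial (Theorem 7). We then find the optimal order $k^{3/2}M^{1/6}$ for independent sampling with nonincreasing densities, when $k\le M^{1/3-\epsilon}$ (Theorem 8). Sampling in pairs beats this by a power of $M$ (Theorem 9). Background estimates are in Appendix A and proofs are in Appendix B.

## II. The Fourier–Legendre problem

### A. The reconstruction

In $L^2(-1,1)$ let $\psi_j(x)=2^{-1/2}\mathrm e^{\mathrm i\pi jx}$, $j\in\mathbb Z$. Let $\varphi_n$, $n\ge0$, be $\mathrm i^n$ times the orthonormal Legendre polynomial of degree $n$. The phase does not affect $l^1$ norms, and it makes the unitary change-of-basis matrix $U$ real:

$$u_{j,n}=\langle\varphi_n,\psi_j\rangle=u_n(\pi j),\qquad u_n(t)=\sqrt{\pi\nu/t}\;J_\nu(t),\quad \nu=n+\tfrac12,\ t>0. \tag{1}$$

Also $u_{-j,n}=(-1)^nu_{j,n}$ and $u_{0,n}=\delta_{0n}$. We write $U_j=(u_{j,n})_{n\ge0}$ for the $j$th row, so that $UU_j=e_j$.

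Let $f=\sum\alpha_n\varphi_n$, let $\Omega\subset\mathbb Z$ be finite, and let $P_\Omega$ be the coordinate projection. As in [3], the reconstruction solves

$$\min_{\eta\in l^1}\|\eta\|_1\quad\text{subject to}\quad P_\Omega U\eta=P_\Omega U\alpha, \tag{2}$$

over complex sequences. We say that $\alpha$ is *recovered* if it is the unique minimizer, and *lost* if it is not a minimizer.

The relevant coherence is the height of a row. By Lemma 11 below,

$$h_j:=\max_n|u_{j,n}|\sim b\sqrt\pi\,(\pi|j|)^{-1/3},\qquad |j|\to\infty, \tag{3}$$

where $b=2^{1/3}\max|\mathrm{Ai}|=0.674885\ldots$ is Landau's constant [16].

### B. Sampling schemes

**Definition 3.** *An independent scheme includes each $j$ in $\Omega$ independently, with probability $p_j$. It is monotone if $p_j$ is a nonincreasing function of $|j|$. The semi-random scheme $(N_1,N,p)$ has $p_j=1$ for $|j|\le N_1$, $p_j=p$ for $N_1<|j|\le N$, and $p_j=0$ otherwise.*

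The last is the Bernoulli version of the scheme in [3].

Throughout, $c$ and $C$ are positive constants that depend at most on parameters declared fixed. The symbol $C_0$ denotes one sufficiently large absolute integer.

## III. The recovery threshold

### A. A deterministic criterion

Let $\alpha$ have finite support $S$, and put $s_n=\overline{\alpha_n}/|\alpha_n|$ for $n\in S$. The rate at which the $l^1$ norm decreases from $\alpha$ in the direction $-v$ is

$$\Delta(v)=\operatorname{Re}\sum_{n\in S}s_nv_n-\|v_{S^c}\|_1. \tag{4}$$

Hence $\alpha$ is recovered if $\Delta(z)<0$ for all nonzero $z\in\ker P_\Omega U$. It is lost if $\Delta(z)>0$ for one such $z$. Note that $\Delta$ is 1-Lipschitz on $l^1$.

**Definition 4.** *For an independent scheme with $p_j=1$ on $|j|\le N_1$, let*

$$\mathcal K=\{v\in l^1:(Uv)_j=0\text{ for }|j|\le N_1\},\qquad \Phi(v)=\sum_{|j|>N_1}p_j\frac{|(Uv)_j|}{h_j}. \tag{5}$$

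*The margin of $\alpha$ is*

$$g(\alpha)=\inf\{\Phi(v)-\Delta(v):v\in\mathcal K,\ \|v\|_1=1\}. \tag{6}$$

**Theorem 5.** *Let $0\le N_1<N$. Consider an independent scheme with $p_j=1$ for $|j|\le N_1$, $p_j\le N^{-3/4}$ for $N_1<|j|\le N$, and $p_j=0$ otherwise. Let $\alpha$ have $k$ nonzero entries, where $1\le k\le N^{1/100}$. Then, with probability at least $1-CN^{-1/16}$:*

*(i) if $g(\alpha)\ge N^{-1/100}$, then $\alpha$ is recovered;*

*(ii) if $g(\alpha)<-N^{-1/100}$, then $\alpha$ is lost.*

The small exponents have not been optimized. For semi-random sampling, write $\Phi=p\Phi_1$ and set

$$p_*(\alpha)=\sup\{\Delta(v)/\Phi_1(v):v\in\mathcal K,\ \Delta(v)>0\}. \tag{7}$$

**Corollary 6.** *Let $M\to\infty$, and let $\alpha$ have $k=M^{o(1)}$ nonzero entries, all in $[M/2,M)$. Suppose that $N_1\le M/20$ and $C_0k^2M\le N\le M^{1+o(1)}$. Then*

$$cN^{-5/6}\le p_*(\alpha)\le Ck^{3/2}M^{-5/6}.$$

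*For fixed $0<\delta<1$, with probability tending to one, $\alpha$ is recovered if $p\ge(1+\delta)p_*(\alpha)$ and lost if $p\le(1-\delta)p_*(\alpha)$.*

### B. Explanation of the criterion

Row $j$ peaks at a degree close to $\pi|j|$. When the sampled frequencies are well separated, the columns near this peak can change sample $j$ without changing the others. Doing so costs $1/h_j$ in $l^1$ norm per unit of change. Each constraint in (2) can therefore be bought off at a fixed price, and (2) behaves like the penalized problem

$$\min_{\eta\in\alpha+\mathcal K}\ \|\eta\|_1+\Phi(\alpha-\eta).$$

The condition $g(\alpha)\ge0$ says exactly that $\alpha$ solves this problem.

A typical sample of $\varphi_n$ has size $n^{-1/2}$, so its price is $n^{-1/2}\cdot n^{1/3}=n^{-1/6}$. With far fewer than $n^{1/6}$ samples, paying for all of them is cheaper than using $\varphi_n$ itself.

## IV. Estimates for the threshold

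### A. A single polynomial

For fixed $0\le a<1<\beta$, define

$$m_*=b\Big(\frac\pi2\Big)^{3/2}\frac{\beta-a}{I(\beta)}\,n^{1/6},\qquad I(\beta)=\int_1^\beta\frac{\mathrm dx}{x^{1/6}(x^2-1)^{1/4}}. \tag{8}$$

**Theorem 7.** *Let $f=\varphi_n$ and $n\to\infty$. Use semi-random sampling with $\pi N_1/n\to a$ and $\pi N/n\to\beta$. Let $m_2=2p(N-N_1)$ be the expected number of random samples, and suppose that $m_2/m_*\to\lambda\in(0,\infty)$.*

*(i) If $\lambda>1$, then $f$ is recovered with probability tending to one.*

*(ii) If $\lambda<1$, then $\|\xi\|_1\to\lambda$ and $\xi_n\to0$ in probability, uniformly over the minimizers $\xi$ of (2).*

Thus the reconstruction is exact above the threshold, and asymptotically orthogonal to $f$ below it. For example, $a=0$ and $\beta=2$ give $m_*\approx2.6\,n^{1/6}$.

### B. Sparse expansions

Let $\sigma_{k,M}(\alpha)$ be the $l^1$ distance from $\alpha$ to the $k$-sparse vectors supported in $[0,M)$. Call $\Omega$ *$(k,M)$-stable* if

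$$\|\xi-\alpha\|_1\le4\sigma_{k,M}(\alpha) \tag{9}$$

for every $\alpha\in l^1$ and every minimizer $\xi$ of (2).

**Theorem 8.** *Fix $0<\epsilon<1/3$. Let $M$ be large and $1\le k\le M^{1/3-\epsilon}$.*

*(i) There is a monotone scheme with $\mathbb E|\Omega|\le Ck^{3/2}M^{1/6}$ that is $(k,M)$-stable with probability at least $1-1/M$.*

*(ii) There is a $k$-sparse $\alpha$, supported in $[0,M)$, that is lost under every monotone scheme with probability at least*

$$1-\frac{C\,\mathbb E|\Omega|}{k^{3/2}M^{1/6}}-o(1).$$

*The $o(1)$ term, as $M\to\infty$, is uniform in $k$ and the scheme. If $k\ge\log M$, this remains true when the minimization in (2) is restricted to degrees below $M$.*

Some condition on the density is needed in (ii), since every fixed set is an independent scheme with $p_j\in\{0,1\}$.

### C. Sampling in pairs

Nearby rows have almost the same peak, and it cancels in their difference. This suggests the following scheme, in which $C_1$ is a large absolute constant.

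- Put $D=C_0k$, $N=C_0k^2M$ and $N_1=\lceil C_1k^2\log^2M\rceil$.
- Sample all $|j|\le N_1+D$.
- For each $N_1<|j|\le N$, independently with probability $N_1/|j|$, sample both $j$ and $j+d_j$. The $d_j$ are independent, and each is the difference of two independent uniform elements of $\{1,\dots,D\}$.

**Theorem 9.** *For large $M$ and $1\le k\le M^{1/3}$, this scheme has $\mathbb E|\Omega|\le Ck^2\log^3M$ and is $(k,M)$-stable with probability at least $1-1/M$.*

For fixed $k$, pairing reduces the count from order $M^{1/6}$ to $\mathcal O(\log^3M)$, with no change to (2).

**Remark 10** These results concern noiseless samples at the Nyquist spacing and unweighted $l^1$-minimization. The lower bounds are not claims about other decoders. The results are also asymptotic: $n^{1/6}$ grows slowly, and we make no claim about the degrees at which the transition becomes visible numerically.

## Appendix A: Background estimates

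We use the following published results. For $\nu\ge1/2$ and $t\ge1$, by [5], [20],

$$|J_\nu(t)|\le Ct^{-1/4}(|t-\nu|+\nu^{1/3})^{-1/4},\qquad |J'_\nu(t)|\le Ct^{-3/4}(|t-\nu|+\nu^{1/3})^{1/4}. \tag{10}$$

From [18, §§10.14, 10.19, 10.20],

$$|J_\nu(\nu\mathrm e^{-x})|\le\exp\Big(-\nu\int_0^x\sqrt{1-\mathrm e^{-2y}}\,\mathrm dy\Big),\qquad x\ge0, \tag{11}$$

$$\nu^{1/3}J_\nu(\nu+x\nu^{1/3})\to2^{1/3}\mathrm{Ai}(-2^{1/3}x), \tag{12}$$

$$J_\nu(\nu x)=\sqrt{\tfrac2{\pi\nu}}\,(x^2-1)^{-1/4}\big(\cos(\nu\phi(x)-\tfrac\pi4)+\mathcal O(1/\nu)\big). \tag{13}$$

Here $\phi(x)=\sqrt{x^2-1}-\arccos(1/x)$. As $\nu\to\infty$, (12) is locally uniform in $x\in\mathbb R$ and (13) is locally uniform in $x>1$. By [18, §18.14],

$$|\varphi_n(x)|^2\le\tfrac2\pi(1-x^2)^{-1/2}. \tag{14}$$

Van der Corput's test [11, Thm 2.2] states that if $F$ is real and $|F''|\asymp\Lambda$ on an interval of length $\mathcal O(n)$, then the sum over that interval satisfies

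$$\sum_j\mathrm e^{\mathrm iF(j)}=\mathcal O(n\Lambda^{1/2}+\Lambda^{-1/2}). \tag{15}$$

Finally, let $X_j$ be independent centred real variables with $|X_j|\le K$ and total variance at most $\sigma^2$. The inequalities of Bernstein and Bennett [6, Ch. 2] give

$$\mathbb P\Big(\Big|\sum X_j\Big|\ge x\Big)\le2\min\Big\{\exp\Big(\frac{-cx^2}{\sigma^2+Kx}\Big),\ \Big(\frac{\mathrm e\sigma^2}{Kx}\Big)^{x/K}\Big\}. \tag{16}$$

For complex variables we apply this to the real and imaginary parts.

**Lemma 11.** *For $t\ge1$ and $\nu=n+\frac12$,*

$$|u_n(t)|\le C\min\{1,\sqrt{\nu/t}\}\,t^{-1/4}(|t-\nu|+t^{1/3})^{-1/4}, \tag{17}$$

$$|u_n(t)|\le C\sqrt\nu\,\exp(-c\nu\min\{x,x^{3/2}\})\quad\text{if }t=\nu\mathrm e^{-x}\le\nu. \tag{18}$$

*Moreover, (3) holds, $h_j\asymp|j|^{-1/3}$ for $j\ne0$, and $h_j$ is attained at an index $l(j)=\pi|j|+\mathcal O(|j|^{1/3})$. Finally,*

$$\|U_j\|_1\le C\sqrt{1+|j|},\qquad |u_{j,n}-u_{j+d,n}|\le C\sqrt{\frac{|d|}{1+|j|}}. \tag{19}$$

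*Proof:* Estimate (18) follows from (11). Estimate (17) follows from (10) if $\nu\le2t$, and from (18) otherwise.

By (17), indices with $|t-\nu|\ge Rt^{1/3}$ give $|u_n(t)|\le CR^{-1/4}t^{-1/3}$. Taking $R$ large and applying (12) to the other indices proves the claims about $h_j$. To bound $\|U_j\|_1$, use Cauchy–Schwarz for $n\le10(1+|j|)$ and (18) beyond.

For the last estimate we may assume $j>2|d|>0$. Put $t=\pi j$ and $\rho=|t-\nu|+t^{1/3}$. If $\pi|d|>\rho/2$ or $\nu>4t$, then (17) bounds both entries by $C\sqrt{|d|/t}$. Otherwise the difference is at most $Ct^{-1/4}\rho^{-1/4}$ by (17), and at most $C|d|t^{-3/4}\rho^{1/4}$ by (10). Take the geometric mean. ∎

## Appendix B: Proofs

A quantity is *negligible* if it decays faster than every power of the large parameter in question.

### A. Vectors concentrated on one frequency

Let $A$ be the symmetric tridiagonal matrix with zero diagonal and $A_{n,n+1}=((2n+1)(2n+3))^{-1/2}$. The Bessel recurrence gives

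$$(UAv)_i=(Uv)_i/(\pi i),\qquad i\ne0, \tag{20}$$

for finitely supported $v$ with $v_0=0$.

**Lemma 12.** *Fix $0<\tau<1/10$. Let $j>0$ be large, let $l=l(j)$, and let $0\le d\le(\pi j)^{2/3-\tau}$ be an integer. Put $w=w_{j,d}=2^{-d}(I+\pi jA)^de_l$.*

*(a) The vector $w$ is nonnegative and supported in $[l-d,l+d]$. We have $(Uw)_0=0$ and $(Uw)_i=u_{i,l}\big(\frac{1+j/i}2\big)^d$ for $i\ne0$.*

*(b) $1\le\|w\|_1\le1+Cj^{-\tau}$ and $\sum_n|n-l|w_n\le\sqrt d$.*

*(c) The quantity $(1+|i|)|(Uw)_i|$ is negligible, uniformly for $|i|\le j-j^{1/3+\tau}$. If $L:=(j/d)\log^{3/2}j\le j/2$, it is also negligible uniformly for $|i-j|\ge L$.*

*(d) $\sum_{i\ne0}|i|^{-2/3}|(Uw)_i|\le Cj^{-1/6}(d+1)^{-3/4}$.*

*Proof:* Part (a) follows from (20). It gives $h_j=|(Uw)_j|\le h_j\|w\|_1$, so $\|w\|_1\ge1$.

For (b), let $X_s$ be the random walk from $0$ with steps $-1,0,1$ of probabilities $\frac14,\frac12,\frac14$. For $|n-l|\le d$ we have $2\pi jA_{n,n\pm1}\le\exp(C(|n-l|+j^{1/3})/j)$. Expanding over paths,

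$$w_n\le\mathbb E\big[W\mathbf 1_{X_d=n-l}\big],\qquad W=\exp\Big(\frac Cj\sum_{s<d}(|X_s|+j^{1/3})\Big).$$

For $d\ge1$, Jensen's inequality gives

$$\mathbb EW^2\le\mathrm e^{Cdj^{-2/3}}\max_{s<d}\mathbb E\,\mathrm e^{Cd|X_s|/j}\le1+Cj^{-\tau}.$$

The last step uses that $X_s/\sqrt d$ is uniformly subgaussian and $d^{3/2}/j\le Cj^{-\tau}$. Since $\mathbb EX_d^2=d/2$, Cauchy–Schwarz proves (b).

For (c), let $0<|i|\le j-j^{1/3+\tau}$ and $x=\log(j/|i|)\ge j^{-2/3+\tau}$. Then $\log((l+\frac12)/\pi|i|)\ge x/2$, so (18) gives

$$|(Uw)_i|\le C\sqrt j\,\exp\big(dx-cj\min\{x,x^{3/2}\}\big). \tag{21}$$

The second term in the exponent dominates the first and has size at least $cj^{3\tau/2}$. This proves the first claim. For the second, $L\ge j^{1/3+\tau}$, so only $i\ge j+L$ and $i\le-j/2$ remain. There $|\frac{1+j/i}2|^d\le\exp(-\frac13\log^{3/2}j)$, while $(1+|i|)|u_{i,l}|\le Cj$ by (17).

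For (d), discard the range covered by (21). If $j-j^{1/3+\tau}<i\le2j$, then

$$|(Uw)_i|\le Cj^{-1/4}(1+|i-j|)^{-1/4}\mathrm e^{-(d+1)|i-j|/(4j)}.$$

These terms contribute at most $Cj^{-11/12}(j/(d+1))^{3/4}$. For all remaining $i$ we have $|i|\ge j/2$ and $|(Uw)_i|\le(3/4)^d|u_{i,l}|$. By Cauchy–Schwarz they contribute at most $C(3/4)^dj^{-1/6}$. ∎

For $j<0$, define $w_{j,d}$ by multiplying the $n$th entry of $w_{-j,d}$ by $(-1)^n$. This reflects $Uw$.

### B. The criterion

Call $\Omega$ *separated* if $|\Omega|\le N^2$ and every $j\in\Omega$ with $|j|>N_1$ satisfies

$$|j|\ge N^{1/2},\qquad \big||i|-|j|\big|>\max\{N,|j|\}^{5/12}\quad\text{for all }i\in\Omega\setminus\{j\}.$$

Put $\Phi_\Omega(v)=\sum_{j\in\Omega,\,|j|>N_1}|(Uv)_j|/h_j$. Its mean is $\Phi(v)$.

**Lemma 13.** *Let $N$ be large. Suppose an independent scheme has $p_j=1$ for $|j|\le N_1$, $p_j\le\max\{N,|j|\}^{-3/4}$ otherwise, and $\mathbb E|\Omega|\le3N$. Then $\Omega$ is separated with probability at least $1-CN^{-1/12}$. In that case, every $v\in\mathcal K$ admits $w\in l^1$ with*

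$$P_\Omega Uw=P_\Omega Uv,\qquad\|w\|_1\le(1+CN^{-1/30})\Phi_\Omega(v).$$

*Proof:* The event $|\Omega|>N^2$ has probability at most $3/N$. A random sample below $N^{1/2}$, or too close to the block $|j|\le N_1$, occurs with probability $\mathcal O(N^{-1/4})$. The expected number of close pairs of random samples is at most $C\sum_j\max\{N,|j|\}^{-13/12}\le CN^{-1/12}$.

For each random sample $j$, apply Lemma 12 with $\tau=1/15$ and $d=\lfloor(\pi|j|)^{3/5}\rfloor$. Then $L\le|j|^{5/12}$. Set

$$\tilde w_j=w_{j,d}-\sum_{i\in\Omega\setminus\{j\}}(Uw_{j,d})_iU_i.$$

By Lemma 12(c) and (19), the subtracted term is negligible in $l^1$. Thus $P_\Omega U\tilde w_j=\pm h_je_j$ and $\|\tilde w_j\|_1\le1+CN^{-1/30}$. Take $w=\sum_j\pm h_j^{-1}(Uv)_j\tilde w_j$. ∎

For the converse direction we use inexact dual certificates, as is standard in CS [9]. Let $B$ be the union, over the random samples $j$, of the bands

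$$B_j=\{n:|n+\tfrac12-\pi|j||\le N^{5/12}\}.$$

Under the hypotheses of Theorem 5, every $n$ satisfies

$$\mathbb P(n\in B)\le\sum_{|j|>N_1:\ n\in B_j}p_j\le CN^{-1/3}. \tag{22}$$

**Lemma 14.** *Take a scheme as in Theorem 5. Let $y_j$, $|j|\le N$, be deterministic, with $|y_j|\le\theta/h_j$ for $|j|>N_1$, where $\theta\le1$. Put $\bar q=\sum p_jy_jU_j$ and $q=\sum_{j\in\Omega}y_jU_j$, and suppose $\|\bar q\|_\infty\le2$. Outside an event of probability $CN^{-1/8}$, if $\Omega$ is separated then*

$$|q_n-\bar q_n|\le\delta_N\quad(n\notin B),\qquad|q_n|\le\theta+\delta_N\quad(n\in B),$$

*where $\delta_N=CN^{-1/49}$.*

*Proof:* For $|j|\le N_1$ we have $|y_j|=|(U\bar q)_j|\le C\sqrt N$ by (19). Hence $q_n$ and $\bar q_n$ are negligible for $n>10N$, by (18).

For $n\le10N$, sum $(\mathbf 1_{j\in\Omega}-p_j)y_ju_{j,n}$ over those $|j|>N_1$ with $n\notin B_j$. By (17) the terms are at most $CN^{-1/48}$. Their total variance is at most $CN^{-3/4+2/3}=CN^{-1/12}$. By (16), all these sums are at most $N^{-1/49}$, except with negligible probability. Using (22), we obtain

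$$q_n=\bar q_n+\sum_{j\in\Omega,\ |j|>N_1,\ n\in B_j}y_ju_{j,n}+\mathcal O(N^{-1/49}).$$

The sum is empty off $B$. On $B$, separation leaves exactly one term, of size at most $\theta$.

It remains to show that $\bar q$ is small on $B$. Every $n\in B$ satisfies $\pi N_1+N^{5/12}\le n\le4N$. So the rows $|j|\le N_1$ contribute negligibly, by (18). The remaining part $\bar q'$ of $\bar q$ has $\|\bar q'\|_2^2=\sum_{|j|>N_1}p_j^2|y_j|^2\le CN^{1/6}$. By (22), $\mathbb E\|\bar q'_B\|_2^2\le CN^{-1/6}$. Markov's inequality gives $\|\bar q'_B\|_\infty\le N^{-1/48}$, except with probability $CN^{-1/8}$. ∎

*Proof of Theorem 5:* We may assume that $N$ is large. Put $\gamma=N^{-1/100}$.

(ii) Choose $v\in\mathcal K$ with $\|v\|_1=1$ and $\Phi(v)<\Delta(v)-\gamma$. The variance of $\Phi_\Omega(v)$ is at most $CN^{-1/12}$. So $\Phi_\Omega(v)\le\Phi(v)+\gamma/2$, except with probability $CN^{-1/16}$. Lemma 13 then gives $w$ with $\|w\|_1<\Delta(v)$. The vector $z=v-w$ lies in $\ker P_\Omega U$ and has $\Delta(z)>0$.

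(i) Since $\Delta(v)\le\|v\|_1$, the hypothesis implies $(1-\frac\gamma4)\Phi(v)\ge\Delta(v)+\frac\gamma2\|v\|_1$ on $\mathcal K$. Thus, for $r\in S$ and $\omega\in\{\pm1,\pm\mathrm i\}$,

$$\operatorname{Re}\Big(\sum_{n\in S}s_nv_n+\tfrac\gamma2\omega v_r\Big)\le(1-\tfrac\gamma4)\Phi(v)+(1-\tfrac\gamma2)\|v_{S^c}\|_1,\qquad v\in\mathcal K.$$

The right side is a weighted $l^1$ norm of $(Uv,v_{S^c})$. Apply the Hahn–Banach theorem, and note that a functional vanishing on $\mathcal K$ is a combination of the rows $|j|\le N_1$. We obtain $y$ as in Lemma 14, with $\theta=1-\frac\gamma4$, such that

$$\bar q_S=s+\tfrac\gamma2\omega e_r,\qquad\|\bar q_{S^c}\|_\infty\le1-\tfrac\gamma2.$$

Except with probability $C(N^{-1/12}+kN^{-1/8})$, the set $\Omega$ is separated, $S\cap B=\emptyset$, and Lemma 14 applies to all $4k$ choices of $(r,\omega)$.

Now let $0\ne z\in\ker P_\Omega U$. Choose $(r,\omega)$ with $\operatorname{Re}(\omega z_r)\ge\|z_S\|_1/(\sqrt2k)$. The corresponding $q$ annihilates $z$, so

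$$0=\operatorname{Re}\sum_nq_nz_n\ge\Delta(z)+\Big(\frac\gamma{3k}-\delta_N\Big)\|z_S\|_1+\Big(\frac\gamma4-\delta_N\Big)\|z_{S^c}\|_1.$$

Both brackets are positive because $\gamma/k\ge N^{-1/50}$. Hence $\Delta(z)<0$. ∎

### C. Differences of rows

Let $D=C_0k$, and let $d$ have the law of the $d_j$ in §IV-C. Define $\tilde u_{j,n}=u_{j,n}-\mathbb E\,u_{j+d,n}$.

**Lemma 15.** *Let $M$ be large, $k\le M^{1/3}$ and $N\ge C_0k^2M$. For $n<M$ and $l\ge0$:*

*(a) $|\tilde u_{j,n}|\le C\sqrt{k/(1+|j|)}$, and $|\tilde u_{j,n}|\le C\sqrt M/|j|$ if $|j|\ge M$.*

*(b) Both $\sum_{|j|\le N}\tilde u_{j,n}u_{j,l}$ and $\sum_{|j|\le N}\tilde u_{j,n}\tilde u_{j,l}$ lie within $1/(8k)$ of $\delta_{nl}$.*

*(c) For $|r|\le D$, $\ \sum_{2D<|j|\le N}|j|\,\tilde u_{j,n}^2u_{j+r,l}^2\le C\log N$.*

*Proof:* Part (a) follows from (19) and (17). The constant in its second bound does not depend on $C_0$.

For (b), note that $\tilde u_{j,n}=\langle(1-\kappa)\varphi_n,\psi_j\rangle$, where

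$$\kappa(x)=\Big(\frac{\sin(\pi Dx/2)}{D\sin(\pi x/2)}\Big)^2\le\min\{1,(Dx)^{-2}\}.$$

Taken over all $j$, the two sums equal $\langle(1-\kappa)\varphi_n,\varphi_l\rangle$ and $\langle(1-\kappa)^2\varphi_n,\varphi_l\rangle$. By (14) these are within $C/D$ of $\delta_{nl}$. By (a) and Cauchy–Schwarz, the terms $|j|>N$ contribute at most $C\sqrt{M/N}$. Now choose $C_0$ large.

For (c), estimate (17) gives $\sum_{2D<|j|\le N}|j|u_{j+r,l}^4\le C\log N$ for all $l$ and $|r|\le D$. Apply Jensen's inequality and Cauchy–Schwarz. ∎

*Proof of Corollary 6:* For $n\in S$ and $j\ne0$ we have $|\tilde u_{j,n}|h_j\le C\sqrt kM^{-5/6}$. This follows from Lemma 15(a) if $|j|\ge M/20$, and from (18) otherwise. Lemma 15(b) now gives $\|v_S\|_1\le\frac18\|v\|_1+\bar p\,\Phi_1(v)$ on $\mathcal K$, where $\bar p=Ck^{3/2}M^{-5/6}$. Therefore

$$\Delta(v)\le2\bar p\,\Phi_1(v)-\tfrac34\|v\|_1,\qquad v\in\mathcal K. \tag{23}$$

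In particular $p_*\le2\bar p$.

For $n\in S$, the vector $e_n'=e_n-\sum_{|j|\le N_1}u_{j,n}U_j$ lies in $\mathcal K$ and differs negligibly from $e_n$. By Cauchy–Schwarz, $\Phi_1(e'_n)\le CN^{5/6}$. Testing (7) with $\overline{s_n}e_n'$ gives $p_*\ge cN^{-5/6}$. Hence $\theta:=\delta p_*/(2\bar p)=M^{-o(1)}$.

Let $p=(1+\delta)p_*$. Average (23), with weight $\theta$, and the inequality $\Delta\le p_*\Phi_1$, with weight $1-\theta$. This gives $g(\alpha)\ge\frac34\theta$.

Let $p=(1-\delta)p_*$. Choose a unit vector $v\in\mathcal K$ with $\Delta(v)\ge(1-\frac\delta2)p_*\Phi_1(v)$. By (23), $\Phi_1(v)\ge3/(8\bar p)$. Hence $g(\alpha)\le-\frac38\theta$.

Theorem 5 applies in both cases. Other values of $p$ follow by coupling, since adding samples preserves recovery and removing them preserves loss. ∎

### D. A single polynomial

*Proof of Theorem 7:* Put $\nu=n+\frac12$. Let $y_j=\operatorname{sgn}(u_{j,n})/h_j$ for $\nu<\pi|j|\le\pi N$, and $y_j=0$ otherwise. Set $\bar q=p\sum y_jU_j$. By the symmetry $j\mapsto-j$, we have $\bar q_l=0$ when $l-n$ is odd. We claim that $\Phi(e_n)\to\lambda$, that

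$$\bar q_{n+d}\to\frac\lambda{I(\beta)}\int_1^\beta\frac{\cos(d\arccos(1/x))}{x^{1/6}(x^2-1)^{1/4}}\,\mathrm dx\quad\text{for fixed even }d, \tag{24}$$

and that

$$\bar q_l\to0\quad\text{whenever }|l-n|\to\infty. \tag{25}$$

It suffices to consider $j>0$ and double the result. Write $x=\pi j/\nu$. Since $p\asymp n^{-5/6}$, Cauchy–Schwarz shows that any $\delta n$ rows contribute $\mathcal O(\sqrt\delta)$ to $\bar q_l$ or $\Phi(e_n)$. We may therefore discard short intervals of $x$. With (18), this gives $\Phi(e_n)-\bar q_n\to0$.

Pass to a subsequence along which $\chi_n=(l+\frac12)/\nu\to\chi\in[0,\infty]$. If $\chi=0$, then (17) gives $u_{j,l}=o(n^{-1/2})$, so $\bar q_l\to0$. Rows with $x\le\chi-\delta$ contribute negligibly by (18), which settles $\chi\ge\beta$. In the remaining cases we work on compact subintervals of $(\max\{1,\chi\},\beta)$. There (13) applies to $u_{j,n}$ and $u_{j,l}$, with phases

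$$\Theta=\nu\phi(x)-\tfrac\pi4,\qquad\Theta'=\nu\chi_n\phi(x/\chi_n)-\tfrac\pi4.$$

For integers $(r,r')\ne(0,0)$,

$$\frac{\mathrm d^2}{\mathrm dj^2}(r\Theta+r'\Theta')=\frac{\pi^2}{\nu x^2}\big(rR(1,x)+r'R(\chi_n,x)\big),\qquad R(\chi,x)=\frac{\chi^2}{\sqrt{x^2-\chi^2}}. \tag{26}$$

Taking $r'=0$, (15) and Weyl's criterion show that $\Theta$ is equidistributed modulo $2\pi$ on each subinterval. In particular, $\operatorname{sgn}u_{j,n}=\operatorname{sgn}\cos\Theta$ for all but $o(n)$ rows.

Suppose $l-n=d$ is fixed. Then $\Theta'=\Theta-d\arccos(1/x)+o(1)$, so the local mean of $\operatorname{sgn}(\cos\Theta)\cos\Theta'$ is $\frac2\pi\cos(d\arccos(1/x))$. By (3) and (13), the amplitude of $py_ju_{j,l}$ is asymptotic to

$$\frac{p\sqrt2}{b\sqrt\pi}\,\nu^{-1/6}x^{-1/6}(x^2-1)^{-1/4}.$$

There are $2\nu/\pi$ rows per unit of $x$, counting both signs. Together with (8), this proves (24).

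Suppose $|l-n|\to\infty$. If $\chi\ne1$, then $R(\chi,x)/R(1,x)$ is strictly monotone in $x$. So the limit of the bracket in (26) has at most one zero, and away from it (26) has size $\asymp1/n$. The same size holds if $\chi=1$ and $r+r'\ne0$. If $\chi=1$ and $r+r'=0$, the size is $\asymp|l-n|/n^2$, because $\partial_\chi R>0$. In every case (15) gives $o(n)$. Thus $(\Theta,\Theta')$ is jointly equidistributed, the local mean is zero, and (25) follows.

By (24), (25) and a subsequence argument, there is a fixed $\theta\in(0,1)$ such that $|\bar q_l|\le\theta\bar q_n$ for all $l\ne n$ and large $n$.

(i) Let $S=\{n\}$ and fix $1<\lambda'<\min\{\lambda,1/\theta\}$. For large $n$ and every $v$,

$$\Phi(v)\ge\Big|\sum_l\bar q_lv_l\Big|\ge\lambda'\big(|v_n|-\theta\|v_{S^c}\|_1\big).$$

Hence $g(e_n)\ge\min\{\lambda'-1,1-\lambda'\theta\}>0$, and Theorem 5 applies.

(ii) As in the proof of Corollary 6, $e'_n\in\mathcal K$ differs negligibly from $e_n$, now because $a<1$. By Chebyshev's inequality, $\Phi_\Omega(e'_n)\to\lambda$ in probability. Lemma 13 therefore gives $\|\xi\|_1\le\lambda+o(1)$.

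On the other hand, apply Lemma 14 to $y$. With probability tending to one, $n\notin B$ and

$$\lambda+o(1)=q_n=\sum_lq_l\xi_l\le\|\xi\|_1-(1-\lambda)\|\xi_{B^c}\|_1+o(1).$$

Thus $\|\xi\|_1\to\lambda$ and $|\xi_n|\le\|\xi_{B^c}\|_1\to0$. ∎

### E. The upper bounds

We use an entrywise approximate left inverse, as in Juditsky and Nemirovski [14]. Suppose that the rows of a matrix $G$ are combinations of $\{U_j\}_{j\in\Omega}$, and that

$$|G_{nl}-\delta_{nl}|\le1/(4k),\qquad n<M,\ l\ge0. \tag{27}$$

Then $z=\xi-\alpha$ satisfies $Gz=0$. So $\|z_S\|_1\le\frac14\|z\|_1$ for every $S\subset[0,M)$ with $|S|\le k$. Minimality of $\xi$ gives $\|z\|_1\le2\|z_S\|_1+2\|\alpha_{S^c}\|_1$, and (9) follows.

In both constructions below, $N=C_0k^2M\le M^2$, and the entries with $l>10N$ are negligible by (18). By Lemma 15(b), it suffices to show that each other entry deviates from its mean by more than $1/(8k)$ with probability $\mathcal O(M^{-5})$.

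*Proof of Theorem 8(i):* Put $\tau=\epsilon/4$ and $m_0=C_2k^{3/2}M^{1/6}$. Let $p_j=1$ for $|j|\le2D$, let $p_j=0$ for $|j|>N$, and otherwise let

$$p_j=\min\Big\{1,\ \frac{m_0}{|j|}\min\Big(\frac{|j|}M,\frac M{|j|}\Big)^\tau\Big\}.$$

This scheme is monotone, with $\mathbb E|\Omega|\le Cm_0$. Take $G_{nl}=\sum_{j\in\Omega}p_j^{-1}\tilde u_{j,n}u_{j,l}$.

Only the terms with $p_j<1$ are random. By Lemma 15(a) and $h_j\le C|j|^{-1/3}$, their centred versions are bounded by $K=C\sqrt kM^{1/6}/m_0=C/(C_2k)$. By Lemma 15(c), we may take $\sigma^2=CM^\tau\log M/m_0$. With $x=1/(8k)$,

$$\frac{\mathrm e\sigma^2}{Kx}\le Ck^{1/2}M^{\tau-1/6}\log M\le CM^{-\epsilon/4}\log M,\qquad\frac xK\ge cC_2.$$

The second bound in (16) completes the proof once $C_2=C_2(\epsilon)$ is large. ∎

*Proof of Theorem 9:* The expected number of samples is $\mathcal O(N_1\log N)$. Take

$$G_{nl}=\sum_{|j|\le N_1}\tilde u_{j,n}\tilde u_{j,l}+\sum_{j\text{ selected}}\frac{|j|}{N_1}\,\tilde u_{j,n}\,(u_{j,l}-u_{j+d_j,l}).$$

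Its mean is the second sum in Lemma 15(b). By (19) and Lemma 15, the random terms are at most $Ck/N_1$, and their total variance is at most $C\log M/N_1$. The first bound in (16) gives a deviation probability of at most $2M^{-cC_1}$. ∎

### F. The lower bound

To remain below degree $M$, we must cancel small samples exactly without using the infinitely supported vectors $U_i$.

**Lemma 16.** *Let $w=w_{j,d}$ be as in Lemma 12, with $L\le j/4$. Let $Z\subset\mathbb Z$ satisfy $|z-j|\ge2L$ for all $z\in Z$, and*

$$\sum_{z\in Z}\Big(1+\frac j{|z-j|}\Big)\le j^{0.9}. \tag{28}$$

*Then there is $w'$, supported within $j^{0.95}$ of $l(j)$, such that $\|w'-w\|_1$ is negligible and $Uw'$ vanishes on $Z$.*

*Proof:* Let $Y=\{j/i:|i-j|\le L\}\subset[0,2]$. For each nonzero $z\in Z$ we construct a polynomial $Q_z$ that vanishes at $j/z$, takes values in $[0,1]$ on $[-4,4]$, and differs negligibly from $1$ on $Y$.

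If $|j/z|>4$, take $Q_z(y)=1-(yz/j)^{2r}$ with $r=\lceil\log^2j\rceil$. Otherwise, $j/z$ has distance at least $\rho=\frac14(1+j/|z-j|)^{-1}$ from $Y$. Take

$$Q_z(y)=1-\left(\frac{T_r\big(1+(\rho^2-(y-j/z)^2)/32\big)}{T_r(1+\rho^2/32)}\right)^2,\qquad r=\lceil\rho^{-1}\log^2j\rceil,$$

where $T_r$ is the Chebyshev polynomial. On $Y$ the numerator has modulus at most one, while the denominator is at least $\frac12(1+\rho/4)^r$.

By (28), $Q=\prod Q_z$ has degree $d'\le Cj^{0.9}\log^2j$. Put $w'=Q(\pi jA)w$. It has the stated support, so $(Uw')_0=0$. By (20), $(Uw')_i=Q(j/i)(Uw)_i$ for $i\ne0$. Hence $Uw'$ vanishes on $Z$, and

$$\|w'-w\|_2^2=\sum_{i\ne0}|Q(j/i)-1|^2|(Uw)_i|^2.$$

The terms with $|i-j|\le L$ are negligible by construction. The other terms with $|i|\ge j/4$ have a negligible sum by Lemma 12(c). For $|i|<j/4$, Chebyshev's extremal inequality gives $|Q(j/i)|\le(j/|i|)^{d'}$. This factor is absorbed in (21), since there $x\ge\log4$ and $d'=o(j)$. Cauchy–Schwarz on the support converts the estimate to $l^1$. ∎

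*Proof of Theorem 8(ii):* Put $\tau=\epsilon/4$, $j=\lfloor M/6\rfloor$, $d=\lfloor k^2/64\rfloor$ and $w=w_{j,d}$. Let $\alpha$ be the indicator of $S=\{n:|n-l(j)|<k/2\}$. Lemma 12(b) gives $\|w_{S^c}\|_1\le\frac14$, and so $\Delta(w)\ge\frac12$.

Let $m=\mathbb E|\Omega|$. We may assume $m\le k^{3/2}M^{1/6}$. Monotonicity gives $p_i\le m/|i|$. By Lemma 12(d), the variable

$$V=\sum_{i\in\Omega\setminus\{0\}}|(Uw)_i|/h_i$$

has mean at most $Cm/(k^{3/2}M^{1/6})$. By Markov's inequality, it therefore suffices to find, with probability $1-o(1)$, a vector

$$z\in\ker P_\Omega U\quad\text{with}\quad\|z-w\|_1\le2V+o(1). \tag{29}$$

Indeed, such a vector has $\Delta(z)>0$ whenever $V\le1/8$.

*The case $k<\log M$.* Add all $|i|\le N_1=\lfloor M/20\rfloor$ to $\Omega$. This only shrinks the kernel. By Lemma 12(c), the vector $v=w-\sum_{|i|\le N_1}(Uw)_iU_i\in\mathcal K$ differs negligibly from $w$. Lemma 13 applies to $v$ with $N=M$ and yields (29).

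*The case $k\ge\log M$.* Now $L\le CMk^{-2}\log^{3/2}M=o(M)$. Let $H=\{i:|i-j|<2L\}$. With probability $1-o(1)$, the following hold.

1. $|\Omega|\le M^{2/3}$. This is Markov's inequality.
2. Every interval of length $M^{1/3}$ in $[j/2,2j]$ contains at most $\log M$ samples. Each has mean count at most $CM^{-\epsilon}$, so a union bound applies.
3. No sample in $H$ has another sample within distance $M^{1/3+2\tau}$. The expected number of such pairs is at most
$$CLM^{1/3+2\tau}(m/M)^2\le CkM^{-1/3+2\tau}\log^{3/2}M=o(1).$$

For $i\in\Omega\cap H$, let $w^{(i)}=w_{i,d_i}$ with $d_i=\lfloor(\pi i)^{2/3-\tau}\rfloor$. Its width $L_i$ from Lemma 12(c) satisfies $2L_i\le M^{1/3+2\tau}$.

Apply Lemma 16 to $w$ with $Z=\Omega\setminus H$, and to each $w^{(i)}$ with $Z=\Omega\setminus\{i\}$. The distance condition holds by the definition of $H$ and by property 3. All these distances exceed $M^{1/3}$, so properties 1 and 2 bound the sum in (28) by $CM^{2/3}\log^2M$. Call the resulting vectors $w'$ and $\tilde w^{(i)}$. Then

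$$z=w'-\sum_{i\in\Omega\cap H}\frac{(Uw')_i}{(U\tilde w^{(i)})_i}\,\tilde w^{(i)}$$

lies in $\ker P_\Omega U$. Since $|(U\tilde w^{(i)})_i|=(1+o(1))h_i$ and $\|\tilde w^{(i)}\|_1=1+o(1)$, it satisfies (29). It is supported on degrees $(\pi/6+o(1))M<M$, which also proves the claim about the restricted problem. ∎
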